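# A Parallel Extragradient Approach with Finite Identification and Stronger-Norm Convergence to Regular Solutions of Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a uniformly smooth and $p$-uniformly convex Banach space $E$, consider finitely many continuous pseudomonotone variational inequalities and finitely many fixed point problems for Bregman relatively asymptotically nonexpansive mappings with known constants. Assume that they have a common solution. Given any sequence of closed convex sets, we construct a parallel extragradient algorithm that converges in norm to a common solution, and whose iterates eventually lie in each given set that contains the limit. Consequently, for countably many lower semicontinuous norms chosen in advance, each with a separable subspace, the iterates converge in every norm whose subspace contains the limit. For example, convergence in $L^p(0,1)$, $p\ge2$, becomes convergence in $L^\infty$ when the limit is continuous. For separable $E$, we characterize the Banach spaces $X\subset E$ in which a deterministic method can guarantee convergence, both when all solutions lie in $X$ and when at least one does. The algorithm stores all its cuts and solves convex subproblems exactly.

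**Keywords:** parallel extragradient approach; variational inequality problem; Bregman relatively asymptotically nonexpansive mapping; convergence in stronger norms; finite identification; Bregman projection

**MSC:** 47H05; 47H10; 47J25; 65K15; 46B20

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:C\to C$, with fixed point set $\mathrm{Fix}(S)$, is asymptotically nonexpansive if there are numbers $\theta_n\to0$ such that
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1.$$
For an operator $A$, the variational inequality problem (VIP) asks for a point of
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,w-z\rangle\ge0\ \ \forall w\in C\}.$$
For a solvable monotone Lipschitz problem and small $\lambda>0$, Korpelevich's extragradient iteration [1],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),$$
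converges weakly to a solution. Line searches remove the Lipschitz condition [2–4], and outer approximation turns weak convergence into norm convergence [5, 6].

These methods extend to Banach spaces through the duality mapping $J$, the Bregman distance $D$ and the Bregman projection $\Pi$; see [7] and Section 2. Ceng et al. [8] treated two VIPs together with two fixed point problems in a uniformly smooth and $p$-uniformly convex space $E$. Their strongly convergent scheme can be summarized as follows.

**Algorithm 1.1** (see [8, Algorithm 3.2]). **Initialization:** Choose $u,x_0,x_1\in C$. Let $\Phi_i(s)$ be the Bregman projection of $s$ onto
$$\{w\in C:\langle A_it,w-s\rangle+\tfrac{\tau}{2\lambda_i}D(s,y)\le0\},$$
where $y=\Pi_CJ^{-1}(Js-\lambda_iA_is)$, $t=s+\tau(y-s)$, and $\tau$ is an Armijo step.

**Iterations:**

Step 1. Set $g_n=J^{-1}((1-\epsilon_n)JS_1^nx_n+\epsilon_nJ(S_1^nx_n+x_n-x_{n-1}))$ and $s_n=J^{-1}(\gamma_nJx_n+(1-\gamma_n)Jg_n)$.

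Step 2. Set $z_n=\Phi_2(\Phi_1(s_n))$ and $v_n=J^{-1}(\beta_nJz_n+(1-\beta_n)JS_2^nz_n)$.

Step 3. Set $x_{n+1}=\Pi_CJ^{-1}(\alpha_nJu+(1-\alpha_n)Jv_n)$.

Theorem 3.2 of [8] states that $x_n\to\Pi_\Omega u$ in $E$, where $\Omega$ is the common solution set. Its hypotheses include uniform continuity of the mappings, weak sequential lower semicontinuity of $\|A_i(\cdot)\|$, boundedness of the iterates, and asymptotic regularity of the $S_i$ along the iteration. Theorem 3.1 of [8] gives weak convergence of a companion scheme. Projection methods are also known for wider asymptotic classes [9] and, more recently, for countable systems with general Bregman distances [10]. Their conclusion is again convergence in the norm of $E$.

That norm is dictated by the mappings, and the solutions may be much more regular than a typical element of $E$. The iterates need not inherit this regularity. In Example 4.1, the unique solution of a problem in $\ell^2$ lies in $\ell^1$, but Algorithm 1.1 and the usual Mann, Halpern, hybrid and shrinking projection methods stay at a positive $\ell^1$-distance from it.

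This article strengthens the conclusion of [8] while dispensing with the four hypotheses just listed.

- Theorem 3.1 gives norm convergence to a solution together with finite identification of each member of an arbitrary prescribed sequence of closed convex sets. The same run also produces a sequence converging to $\Pi_\Omega u$.
- Theorem 3.2 deduces simultaneous convergence of countably many convex energies, and convergence in countably many stronger norms whenever the limit has the corresponding regularity. This regularity need not be known beforehand.
- Theorem 3.3 gives, for separable $E$, necessary and sufficient conditions on a Banach space $X\subset E$ for a deterministic method converging in $X$ to exist. Our algorithm, followed if necessary by an approximation of its output in $X$, covers every such case.

If a single uniformly convex space $X$ is known to contain a solution, one can minimize its norm over outer approximations in the manner of Combettes [11]. Here $X$ need not be reflexive or strictly convex. Classical results on identifying active constraints assume nondegeneracy [12] or rely on error bounds [13], and we need neither.

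Several ingredients are borrowed. The line search follows [2, 3], and the accumulation of cuts follows [6, 9, 14]. Two consecutive powers of an asymptotically nonexpansive mapping are used by Sipoș [15]. These devices already yield part (i) of Theorem 3.1. The selection rule behind the other parts adapts the proof of the low basis theorem of Jockusch and Soare [16]; see also [17]. The condition in Theorem 3.3(i) is the norming condition that governs regularizability of linear inverse problems [18], and its necessity is the counterpart of that criterion. The condition in Theorem 3.3(ii) describes, up to renorming, the semi-embeddings of [19]. The necessity proofs use a resisting oracle in the sense of [20].

Section 2 collects the tools. Section 3 presents the algorithm, its convergence and the characterization. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $E$ is a real uniformly smooth and $p$-uniformly convex Banach space, $p\ge2$, and $1/p+1/q=1$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The duality mapping $J$ is the derivative of $\|\cdot\|^p/p$. It is a bijection from $E$ onto $E^*$ with $\|Jx\|=\|x\|^{p-1}$, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets.

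The Bregman distance is
$$D(w,x)=\tfrac1p\|w\|^p-\langle Jx,w\rangle+\tfrac1q\|Jx\|^q.$$
It is convex as a function of $w$ and as a function of $Jx$. Each difference $D(\cdot,x)-D(\cdot,y)$ is continuous and affine. There is $c>0$ such that (see [21])
$$c\|w-x\|^p\le D(w,x)\le\langle Jw-Jx,w-x\rangle.\tag{2.1}$$

For a nonempty closed convex set $K$, let $\Pi_Kx$ be the unique minimizer of $D(\cdot,x)$ on $K$. For all $w\in K$ one has (see [22])
$$\langle Jx-J\Pi_Kx,w-\Pi_Kx\rangle\le0,\tag{2.2}$$
$$D(w,\Pi_Kx)+D(\Pi_Kx,x)\le D(w,x).\tag{2.3}$$
Adding two instances of (2.2) and using (2.1) gives $c\|\Pi_Kx-\Pi_Ky\|^{p-1}\le\|Jx-Jy\|$. Hence $\Pi_K$ is uniformly continuous on bounded sets.

Let $C\subset E$ be nonempty, closed and convex. For $S:C\to C$, let $\widehat{\mathrm{Fix}}(S)$ be the set of weak limits of sequences $\{w_n\}\subset C$ with $w_n-Sw_n\to0$. The mapping $S$ is *Bregman relatively asymptotically nonexpansive* if $\widehat{\mathrm{Fix}}(S)=\mathrm{Fix}(S)\ne\emptyset$ and, for some nonnegative $\theta_n\to0$,
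$$D(z,S^nx)\le(1+\theta_n)D(z,x)\quad\forall z\in\mathrm{Fix}(S),\ x\in C,\ n\ge1.\tag{2.4}$$
If $\theta_n\equiv0$, it is *Bregman relatively nonexpansive*. An operator $A:C\to E^*$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in C$.

**Lemma 2.1** (Minty's lemma; see [23]). If $A$ is continuous and pseudomonotone, then
$$\mathrm{VI}(C,A)=\{z\in C:\langle Aw,w-z\rangle\ge0\ \ \forall w\in C\}.$$

The next two facts are standard, and we include their short proofs.

**Lemma 2.2.** If $Q_1\supset Q_2\supset\cdots$ are nonempty, bounded, closed and convex, then $Q=\bigcap_nQ_n$ is nonempty and $\Pi_{Q_n}u\to\Pi_Qu$ for every $u\in E$.

**Proof.** Put $s_n=\Pi_{Q_n}u$. The numbers $D(s_n,u)$ are nondecreasing and bounded. By (2.1) and (2.3),
$$c\|s_m-s_n\|^p\le D(s_m,u)-D(s_n,u)\quad(m\ge n).$$
Thus $s_n$ converges to some $s\in Q$. For $w\in Q$ we have $D(s,u)=\lim_nD(s_n,u)\le D(w,u)$. ∎

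An *extended seminorm* is a seminorm that may take the value $+\infty$. Let $X$ be a Banach space continuously embedded in $E$, scaled so that $\|\cdot\|\le\|\cdot\|_X$. Define
$$W=\text{the closure in }E\text{ of the unit ball of }X,\qquad |w|_X=\inf\{\beta>0:w\in\beta W\}.\tag{2.5}$$

**Lemma 2.3.** The function $|\cdot|_X$ is a lower semicontinuous extended seminorm on $E$, and $|\cdot|_X\le\|\cdot\|_X$ on $X$. If $W\cap X$ is bounded in $X$, these are equivalent norms on $X$. If $W\subset X$, then $W$ is bounded in $X$.

**Proof.** The first two assertions follow from (2.5), since $W$ is closed, convex and symmetric. Suppose that $W\subset X$, so that $|\cdot|_X$ is finite exactly on $X$. Since $\|\cdot\|\le|\cdot|_X$, a $|\cdot|_X$-Cauchy sequence in $X$ converges in $E$. By lower semicontinuity, its limit lies in $X$ and the convergence holds in $|\cdot|_X$. Thus $X$ carries two comparable complete norms, and the open mapping theorem makes them equivalent. ∎

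## 3. Main Results

Fix $N\ge1$; the pair of problems in [8] corresponds to $N=2$. We impose the following conditions for $1\le i\le N$.

(C1) $S_i:C\to C$ satisfies (2.4) with a given nonnegative sequence $\theta_n\to0$. Moreover, $w_n\to w$ and $S_iw_n\to w$ imply $S_iw=w$.

(C2) $A_i:C\to E^*$ is continuous and pseudomonotone.

(C3) $\Omega=\bigcap_{i=1}^N(\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(S_i))\ne\emptyset$.

Bregman relatively asymptotically nonexpansive mappings satisfy (C1), with $\theta_n$ the maximum of their constants.

The algorithm takes two sequences of sets as input.

- The *targets* $B_1,B_2,\dots$ are arbitrary closed convex subsets of $E$. They need not meet $\Omega$ or each other.
- The *regions* $G_1,G_2,\dots$ are bounded closed convex sets whose union meets $\Omega$. The *default regions* $G_r=\{w:D(w,u)\le r\}$ always qualify.

**Algorithm 3.1. Initialization:** Choose $u\in E$, $\epsilon>0$, $\lambda>0$ and $l\in(0,1)$. Let $M_r$ be a finite upper bound for $D$ on $G_r\times G_r$. Put $n=r=1$ and $K_1=C\cap G_1$.

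**Iterations:**

Step 1. While $K_n=\emptyset$, increase $r$ by one and reset $K_n=C\cap G_r$.

Step 2. Put $Q_{n,0}=K_n$. For $k=0,\dots,n$ in turn, compute $x_{n,k}=\Pi_{Q_{n,k}}u$. Let $\rho_{n,k}$ be the least integer multiple of $2^{-k}\epsilon$ that is at least $D(x_{n,k},u)$, and put
$$P_{n,k}=\{w\in Q_{n,k}:D(w,u)\le\rho_{n,k}\},$$
$$Q_{n,k+1}=\begin{cases}P_{n,k}\cap B_{k+1}&\text{if this set is nonempty},\\ P_{n,k}&\text{otherwise}.\end{cases}\tag{3.1}$$
Output $\hat x_n=x_{n,0}$ and $x_n=x_{n,n}$.

Step 3. In parallel, for each test point $s\in\{x_{n,0},\dots,x_{n,n}\}$ and each $i$, compute
$$y=\Pi_CJ^{-1}(Js-\lambda A_is),\qquad t=s+l^j(y-s),$$
where $j$ is the least nonnegative integer for which
$$\langle A_it,s-y\rangle\ge\tfrac12\langle A_is,s-y\rangle.\tag{3.2}$$

Step 4. Let $K_{n+1}$ consist of those $w\in K_n$ that satisfy, for every pair $(s,i)$ in Step 3,
$$\langle A_it,w-t\rangle\le0,\tag{3.3}$$
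$$D(w,S_i^ms)\le D(w,s)+\theta_mM_r\quad(m=n,n+1).\tag{3.4}$$
Increase $n$ by one and go to Step 1.

We prepare the convergence theorem with four lemmas.

**Lemma 3.1.** The set $\Omega$ is closed and convex.

**Proof.** Lemma 2.1 handles $\mathrm{VI}(C,A_i)$, and (C1) shows that $\mathrm{Fix}(S_i)$ is closed. Let $z$ lie on the segment between two fixed points $z_1,z_2$ of $S_i$. Since $D(\cdot,S_i^nz)-D(\cdot,z)$ is affine, (2.4) gives
$$D(z,S_i^nz)\le\theta_n\max\{D(z_1,z),D(z_2,z)\}\to0.$$
Hence $S_i^nz\to z$ and $S_i(S_i^nz)\to z$, so $S_iz=z$. ∎

**Lemma 3.2.** Algorithm 3.1 is well defined. Each $K_n$ is closed and convex, and for the current value of $r$,
$$\Omega\cap G_r\subset K_n\subset C\cap G_r.\tag{3.5}$$
The index $r$ never exceeds the least $r^*$ with $\Omega\cap G_{r^*}\ne\emptyset$.

**Proof.** The inequalities (3.3) and (3.4) are affine in $w$, so all sets in the algorithm are closed and convex. If $K_n\ne\emptyset$, all sets $P_{n,k}$ and $Q_{n,k}$ are nonempty, because $x_{n,k}\in P_{n,k}$.

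In Step 3, (2.1) and (2.2) give
$$\lambda\langle A_is,s-y\rangle\ge\langle Js-Jy,s-y\rangle\ge c\|s-y\|^p.\tag{3.6}$$
If $y=s$, then (3.2) holds with $j=0$. Otherwise it holds for all large $j$, by (3.6) and continuity.

The inclusions (3.5) hold initially and after every reset. Let $z\in\Omega\cap G_r$. Since $t\in C$, pseudomonotonicity shows that $z$ satisfies (3.3). Since $D(z,s)\le M_r$, inequality (2.4) shows that it satisfies (3.4). Thus (3.5) persists. In particular, no reset occurs when $r=r^*$. ∎

The index $r$ is therefore eventually constant. Write $G$ for the final region. In the next two lemmas and in Theorem 3.1 we consider only iterations after the last reset, so that the sets $K_n$ decrease.

**Lemma 3.3.** For each $k\ge0$ there is a closed convex set $F_k$ such that $Q_{n,k}=K_n\cap F_k$ for all large $n$. Moreover, from some iteration on, the sets $P_{n,k}$ decrease with $n$ and the same alternative in (3.1) is used.

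**Proof.** Take $F_0=E$, and suppose that $F_k$ has been found. The sets $Q_{n,k}$ eventually decrease, so $D(x_{n,k},u)$ is eventually nondecreasing. It is also bounded. Hence $\rho_{n,k}$, which lies in $2^{-k}\epsilon\mathbb Z$, is eventually equal to a constant $\rho_k$.

Put $F'=\{w\in F_k:D(w,u)\le\rho_k\}$. Then $P_{n,k}=K_n\cap F'$ for large $n$. The decreasing sets $K_n\cap F'\cap B_{k+1}$ are either all nonempty or eventually empty. Take $F_{k+1}=F'\cap B_{k+1}$ in the first case and $F_{k+1}=F'$ in the second. ∎

**Lemma 3.4.** For each $k\ge0$, the sequence $\{x_{n,k}\}_n$ converges in norm to a point $z_k\in\Omega\cap G$.

**Proof.** Write $s_n=x_{n,k}$. By Lemmas 2.2 and 3.3, $s_n$ converges to a point $s$ that belongs to every $K_n$. In particular, $s\in G$, and $s$ satisfies all the cuts made at the points $s_n$. Fix $i$.

By (3.4),
$$D(s,S_i^ms_n)\le D(s,s_n)+\theta_mM_r\to0\quad(m=n,n+1).$$
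Thus $S_i^ns_n\to s$ and $S_i(S_i^ns_n)\to s$. Condition (C1) gives $S_is=s$.

Let $y_n,t_n,j_n$ be the quantities of Step 3 for $(s_n,i)$. By continuity,
$$y_n\to y:=\Pi_CJ^{-1}(Js-\lambda A_is),\qquad \gamma_n:=\langle A_is_n,s_n-y_n\rangle\to\gamma:=\langle A_is,s-y\rangle.$$
Suppose that $y\ne s$. Then $\gamma>0$ by (3.6), and there is an integer $j^*\ge0$ with
$$\langle A_i(s+l^{j^*}(y-s)),s-y\rangle>\gamma/2.$$
This strict inequality persists for $s_n,y_n,\gamma_n$ when $n$ is large, so $j_n\le j^*$ eventually. The points $t_n$ then belong to finitely many convergent sequences in $C$, and hence $\{A_it_n\}$ is bounded. From (3.2) and (3.3),
$$0\ge\langle A_it_n,s-t_n\rangle\ge-\|A_it_n\|\,\|s-s_n\|+\tfrac12l^{j^*}\gamma_n.$$
The right side tends to $l^{j^*}\gamma/2>0$, a contradiction. Therefore $y=s$, and (2.2) gives $s\in\mathrm{VI}(C,A_i)$. ∎

We can now prove the first main result.

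**Theorem 3.1.** Assume (C1)–(C3), and run Algorithm 3.1 with any targets and regions as above. Then $G$ is the first region that meets $\Omega$, and the following statements hold.

(i) $\hat x_n\to\hat z:=\Pi_{\Omega\cap G}u$. For the default regions, $\hat z=\Pi_\Omega u$.

(ii) $x_n$ converges in norm to a point $z\in\Omega\cap G$ with $D(z,\hat z)\le\epsilon$.

(iii) For every $k\ge1$ there is $n_k$ such that
$$x_n\in B_k\iff z\in B_k\qquad\forall n\ge n_k.$$

**Proof.** By Lemmas 2.2 and 3.4, $\hat x_n\to z_0\in\Omega\cap G$, and $z_0$ minimizes $D(\cdot,u)$ on $\bigcap_nK_n$. Lemma 3.2 now gives $G=G_{r^*}$, and (3.5) gives $z_0=\Pi_{\Omega\cap G}u$. A default region that meets $\Omega$ contains $\Pi_\Omega u$. This proves (i).

For $k<n$ we have
$$x_n\in Q_{n,k+1}\subset P_{n,k}\subset Q_{n,k}.\tag{3.7}$$
Hence (2.1) and (2.3) yield
$$c\|x_n-x_{n,k}\|^p\le D(x_n,x_{n,k})\le\rho_{n,k}-D(x_{n,k},u)<2^{-k}\epsilon.\tag{3.8}$$
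By Lemma 3.4,
$$\limsup_{n\to\infty}\|x_n-z_k\|\le(2^{-k}\epsilon/c)^{1/p}\quad\forall k\ge0.$$
Therefore $\{x_n\}$ is Cauchy, and its limit $z$ is also the limit of $\{z_k\}$. Since $\Omega\cap G$ is closed, it contains $z$. Letting $n\to\infty$ in (3.8) with $k=0$ completes the proof of (ii).

For (iii), fix $k\ge0$ and apply Lemma 3.3. If the first alternative in (3.1) is eventually used, then (3.7) gives $x_n\in B_{k+1}$ for large $n$. Since $B_{k+1}$ is closed, it also contains $z$.

Otherwise, choose $m>k$ such that $P_{m,k}\cap B_{k+1}=\emptyset$ and $P_{n,k}\subset P_{m,k}$ for all $n\ge m$. By (3.7), the closed set $P_{m,k}$ contains every $x_n$ with $n\ge m$, and hence also $z$. None of these points lies in $B_{k+1}$. ∎

Suitable targets turn part (iii) into stronger modes of convergence.

**Theorem 3.2.** Fix the following data for $j=1,2,\dots$:

- lower semicontinuous convex functions $g_j:E\to(-\infty,+\infty]$;
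- lower semicontinuous extended seminorms $|\cdot|_j$ on $E$, and linear subspaces $X_j$ such that $|\cdot|_j$ is finite on $X_j$ and $(X_j,|\cdot|_j)$ is separable;
- closed affine subspaces $V_j\subset E$.

There are targets, depending only on these data, such that for every problem satisfying (C1)–(C3), the sequence $x_n\to z\in\Omega$ of Algorithm 3.1 has the following properties for every $j$.

(i) $g_j(x_n)\to g_j(z)$.

(ii) If $z\in X_j$, and in particular if $\Omega\subset X_j$, then $|x_n-z|_j\to0$.

(iii) For all large $n$, $x_n\in V_j$ if and only if $z\in V_j$.

**Proof.** Choose a countable $|\cdot|_j$-dense subset $Y_j$ of $X_j$. As targets, enumerate all the closed convex sets
$$\{w:g_j(w)\le\beta\},\qquad\{w:|w-a|_j\le\beta\},\qquad V_j,$$
where $j\ge1$, $\beta\in\mathbb Q$ and $a\in Y_j$. Assertion (iii) is then part of Theorem 3.1(iii).

If $\beta>g_j(z)$ is rational, the same theorem gives $g_j(x_n)\le\beta$ eventually. Together with lower semicontinuity, this proves (i).

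Finally, let $z\in X_j$ and let $\beta>0$ be rational. Choose $a\in Y_j$ with $|z-a|_j\le\beta$. For large $n$ we have $|x_n-a|_j\le\beta$, and hence $|x_n-z|_j\le2\beta$. ∎

**Remark 3.1.** The depth $n$ of the loop in Step 2 may be replaced by any integers $d_n\to\infty$, with output $x_n=x_{n,d_n}$. Step 3 may also use finitely many further test points of $C\cap G_r$, such as projected inertial extrapolations. The proofs are unchanged.

We next determine how far any algorithm can go in this direction. For the rest of the section, $E$ is separable, $X$ is a Banach space continuously embedded in $E$, and $W$ is given by (2.5).

A *method* is a deterministic rule that, at step $n$, selects a point $w_n\in C$, receives the values $A_iw_n$ and $S_iw_n$, and returns an output $v_n\in E$. Its choices may depend arbitrarily on $E,X,C,N,\{\theta_n\}$ and the answers received so far. Algorithm 3.1 is a method if its latest output is repeated between iterations. A *problem* means data satisfying (C1)–(C3). Convergence in $X$ includes the requirement that the limit and all but finitely many outputs belong to $X$.

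**Theorem 3.3.** Let $E$ be separable, and let $X$ be a Banach space continuously embedded in $E$.

(i) Some method converges in $X$ to a solution of every problem with $\Omega\subset X$ if and only if $X$ is separable and $W\cap X$ is bounded in $X$.

(ii) Some method converges in $X$ to a solution of every problem with $\Omega\cap X\ne\emptyset$ if and only if $X$ is separable and $W\subset X$.

(iii) Some method converges in $X$ to the least-norm solution $\Pi_\Omega0$ of every problem with $\Omega\subset X$ if and only if $X$ is closed in $E$.

The conditions remain necessary if one admits only problems in which $C$ is the closed unit ball, all $A_i$ vanish, and all $S_i$ equal one uniformly continuous Bregman relatively nonexpansive mapping.

The necessity proofs share one construction. All the stated conditions hold when $\dim X<\infty$, so assume that $X$ is infinite-dimensional. Let $C$ be the closed unit ball of $E$, and let $A_i=0$ and $\theta_n=0$. Choose $e\in X$ with $\|e\|=1$, and put
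$$\phi=Je,\qquad Tw=w-\phi(w)e,\qquad E_0=\ker\phi,\qquad X_0=X\cap E_0.$$
The projection $T$ is bounded on both $E$ and $X$. Fix a dense sequence $\{\xi_j\}$ in the unit sphere of $E^*$ and a number $\sigma_0\in(0,\frac12]$. Set $U_0=E$ and $\Delta_0=[0,\sigma_0]$.

We answer the queries of a given method as follows. At step $n$ we *play* a closed segment, possibly a single point,
$$Z_n\subset E_0\cap\tfrac12C\cap U_{n-1},$$
which may depend on the earlier outputs. For $j\le n$, choose rational numbers $\beta_{nj}$ with $0<\beta_{nj}-\max_{Z_n}\xi_j<1/n$, and put
$$U_n=\{w\in U_{n-1}:\xi_j(w)<\beta_{nj}\text{ for all }j\le n\}.$$
This set is open and convex, and it contains $Z_n$.

By a fixed rule, choose a nondegenerate closed interval $\Delta_n\subset\Delta_{n-1}$ of length at most $1/n$ that omits $\phi(w_n)$. Define
$$h_n(w)=\max\Big\{\operatorname{dist}(\phi(w),\Delta_n),\ \max_{j\le m\le n}\big(\xi_j(Tw)-\beta_{mj}\big)\Big\},\qquad L_n=\{w\in C:h_n(w)=0\}.$$
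The function $h_n$ is nonnegative, convex and weakly continuous. The closed convex set $L_n$ contains $Z_n+\Delta_ne$. Also, $\delta_n:=\min_{m\le n}h_n(w_m)>0$.

Put $\chi_1=1$ and $\chi_{n+1}=\max\{0,1-h_n/\delta_n\}$, and consider
$$Sw=J^{-1}\Big(Jw+\sum_{m=1}^\infty2^{-m}\chi_m(w)\big(J\Pi_{L_m}w-Jw\big)\Big),\quad w\in C.\tag{3.9}$$
For $m>n$ we have $\chi_m(w_n)=0$, however the play continues. Thus $Sw_n$ is already determined at step $n$, and we return it as the value of every $S_i$ at $w_n$.

**Lemma 3.5.** Suppose that $Z_n$ converges to a segment $Z$ in the Hausdorff metric of $E$, and let $\{\sigma\}=\bigcap_n\Delta_n$. Then (3.9) defines a uniformly continuous Bregman relatively nonexpansive self-mapping of $C$ with $\mathrm{Fix}(S)=Z+\sigma e$.

**Proof.** Put $F=\bigcap_nL_n$. Since $Z_n\subset U_m$ for $n\ge m$, we have $Z\subset\overline{U_m}$ for every $m$. Hence $Z+\sigma e\subset F$. Conversely, if $w\in F$, then $\phi(w)=\sigma$ and
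$$\xi_j(Tw)\le\lim_{m\to\infty}\beta_{mj}=\max_Z\xi_j\quad\forall j.$$
Density and separation give $Tw\in Z$. Thus $F=Z+\sigma e$.

The argument of $J^{-1}$ in (3.9) is a countable convex combination of points in the dual unit ball, so $S(C)\subset C$. The series converges uniformly and has uniformly continuous terms, so $S$ is uniformly continuous. It fixes every point of $F$. For $z\in F$, Jensen's inequality and (2.3) give
$$D(z,Sw)\le D(z,w)-\sum_{m=1}^\infty2^{-m}\chi_m(w)D(\Pi_{L_m}w,w).\tag{3.10}$$

Now let $y_k\rightharpoonup y$ in $C$ with $y_k-Sy_k\to0$. Since $D(z,\cdot)$ is uniformly continuous on $C$, (3.10) shows that $\chi_m(y_k)D(\Pi_{L_m}y_k,y_k)\to0$ for each $m$. If $y\notin F$, take the least $m$ with $h_m(y)>0$. Then $\chi_m(y_k)\to\chi_m(y)=1$, so $y_k-\Pi_{L_m}y_k\to0$. As $L_m$ is weakly closed, this gives $y\in L_m$, a contradiction.

Therefore $\widehat{\mathrm{Fix}}(S)=\mathrm{Fix}(S)=F$, and (3.10) finishes the proof. ∎

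**Proof of Theorem 3.3.** We divide the argument into five claims.

**Claim 1.** The conditions are sufficient.

For (i), apply Theorem 3.2 with $|\cdot|_X$ and the subspace $X$, which is separable for $|\cdot|_X$ by Lemma 2.3. Since $z\in X$, we get $|x_n-z|_X\to0$. Choose $v_n\in X$ with
$$|v_n-x_n|_X\le\inf_{v\in X}|v-x_n|_X+1/n,$$
taking $v_n=0$ if the infimum is infinite. Then $|v_n-z|_X\le2|x_n-z|_X+1/n\to0$. By Lemma 2.3, $v_n\to z$ in $X$.

For (ii), use the regions $G_r=rW$, whose union is $X$. Theorem 3.1 gives $z\in X$. By Lemma 2.3, $W$ is bounded in $X$, so the preceding argument applies.

For (iii), take $u=0$ and the default regions, and output $\Pi_X\hat x_n$. These points converge to $\Pi_\Omega0$ in $E$. Since $X$ is closed, the two norms are equivalent on $X$.

In the remaining claims we suppose that a method with the stated property exists and play against it. If we were to keep playing one segment $Z$ forever, Lemma 3.5 would give a problem with solution set $Z+\sigma e$ that is consistent with all our answers. Whenever the method's guarantee for that problem forces $Tv_n$ to approach a certain point of $Z$, any prescribed accuracy is therefore reached after finitely many steps. We may then switch to another segment in the current open set $U_n$, which we denote simply by $U$. Each stage below lasts at least one step. In Claims 2–4 we take $\sigma_0=\frac12$.

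**Claim 2.** In (i) and (ii), $X$ must be separable.

Each output depends on the play only through finitely many rational numbers $\beta_{mj}$. Hence all possible points $Tv_n$ form a countable set $\Gamma$. Let $b\in X_0$ with $\|b\|\le\frac12$. Playing $\{b\}$ forever gives $Tv_n\to b$ in $X$, so $b$ lies in the $X$-closure of $\Gamma\cap X$. It follows that $X_0$ is separable, and so is $X=X_0\oplus\mathbb Re$.

**Claim 3.** In (i), $W\cap X$ must be bounded in $X$.

Suppose that it is unbounded. For $w\in W\cap X$ we have $\|Tw\|_X\ge\|w\|_X-\|e\|_X$. On the other hand, $Tw$ is an $E$-limit of points of $X_0$ with $X$-norm at most $1+\|e\|_X$. After rescaling, for every $\eta>0$ we obtain $d,d_j\in X_0$ such that
$$\|d\|_X\ge1,\qquad\|d_j\|_X\le\eta,\qquad\|d_j-d\|\to0.\tag{3.11}$$
In particular, $\|d\|\le\eta$.

Start with $b_1=0$. At stage $k$ we have a point $b_k\in X_0\cap U$. Apply (3.11) with $\eta\le2^{-k-2}$ so small that $b_k+d\in U$. Play $\{b_k+d\}$ until
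$$\|Tv_n-b_k-d\|_X<\tfrac12.$$
The current set $U$ is open and contains $b_k+d$. We may therefore choose $j$ so large that $b_{k+1}:=b_k+d_j\in U$.

All played points have $E$-norm at most $\frac14$. The sequence $b_k$ converges in $X$ to some $b\in X_0$, and $Z_n\to\{b\}$ in $E$. By Lemma 3.5, the whole play is consistent with a problem whose unique solution is $b+\sigma e\in X$. Hence $Tv_n\to b$ in $X$. However, $\|Tv_n-b_k\|_X>\frac12$ at the end of stage $k$, which is a contradiction.

**Claim 4.** In (ii), one must have $W\subset X$.

Otherwise, applying $T$ to a point of $W\setminus X$ and rescaling gives a point $d\in E_0\setminus X$ that is the $E$-limit of points $d_j\in X_0$ with $\|d_j\|_X\le1$.

Choose $a\in X_0$ with $\|a\|=\frac14$. We maintain two points of $X_0\cap U$, initially $a$ and $-a$. At each stage one is called $b$ and the other $b'$, and the roles alternate.

At stage $k$, choose $0<\eta\le2^{-k-4}$ with $b'+\eta d\in U$, and play $[b,b'+\eta d]$. The only point of this segment in $X$ is $b$. We can therefore continue until $\|Tv_n-b\|<\frac1{16}$. Then replace $b'$ by $b'+\eta d_j$, with $j$ so large that this point lies in the current set $U$.

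The two maintained points converge in $X$. They, and the endpoints of the played segments, stay within $E$-distance $\frac1{16}$ of $a$ and $-a$, respectively. Thus $Z_n$ converges to a segment contained in $X$, and Lemma 3.5 forces $Tv_n$ to converge. But $Tv_n$ comes within $\frac18$ of each of $a$ and $-a$ infinitely often, while $\|2a\|=\frac12$. This is a contradiction.

**Claim 5.** In (iii), $X$ must be closed in $E$.

Suppose that it is not. Then the two norms are not equivalent on $X_0$. Fix $a\in X_0$ with $\|a\|=\frac14$. By continuity of $J$, there are $\sigma_0\in(0,\frac18]$ and $\gamma>0$ such that
$$\langle Jw,a\rangle\ge\gamma\quad\text{whenever }\|w-a\|\le2\sigma_0.$$
Such points $w$ also satisfy $\|Jw\|\le1$.

Given $0<\eta\le\sigma_0$, choose $d'\in X_0$ with
$$\|d'\|<\eta\min\{\gamma,\tfrac12\},\qquad\|d'\|_X\ge1+\eta\|a\|_X,$$
and put $d=d'-\eta a$. Then $\|d\|<\eta$ and $\|d\|_X\ge1$. Moreover, $\langle Jw,d\rangle<0$ whenever $\|w-a\|\le2\sigma_0$. Consequently, for every $\sigma\in[0,\sigma_0]$, the least-norm point of $[a,a+d]+\sigma e$ is $a+d+\sigma e$.

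At stage $k$, take $\eta\le\sigma_0/k$ so small that $[a,a+d]\subset U$. This is possible because every played segment contains $a$, so that $a\in U$ throughout. Play this segment until $\|Tv_n-a-d\|_X<\frac12$.

Then $Z_n\to\{a\}$, and Lemma 3.5 forces $Tv_n\to a$ in $X$. Yet $\|Tv_n-a\|_X>\frac12$ at the end of every stage. This contradiction completes the proof. ∎

**Remark 3.2.** Theorem 3.3(iii) explains why Algorithm 3.1 has two outputs. The limit of $x_n$ can be placed arbitrarily close to $\Pi_\Omega u$ by using the default regions and a small $\epsilon$. Already for $u=0$, however, no method can guarantee convergence to exactly that point in a strictly stronger norm.

## 4. Implementability and Applicability

Iteration $n$ of Algorithm 3.1 requires $n+1$ Bregman projections in Step 2, finitely many convex feasibility tests, and $N(n+1)$ line searches and orbit computations that can run in parallel. Emptiness of convex sets must be decided exactly. The following examples show what this additional work provides.

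**Example 4.1.** Let $E=C=\ell^2$ and let $R$ be the right shift. Fix $z\in\ell^1$ with $\sum_kz_k\ne0$, and define
$$Sx=z+\tfrac12(I+R)(x-z),\qquad S_1=S_2=S,\qquad A_1=A_2=I-S.$$
The mapping $S$ is affine and nonexpansive, and $\Omega=\{z\}$. The operator $I-S$ is monotone, Lipschitz and weakly continuous. Furthermore, $S^{n+1}-S^n\to0$ uniformly on bounded sets, because
$$\sup_{|\zeta|=1}\Big|\frac{1+\zeta}2\Big|^n\Big|\frac{\zeta-1}2\Big|\to0.$$
Thus the problem satisfies the hypotheses that [8] places on the mappings.

Consider the linear space $Y=\{w\in\ell^1:\sum_kw_k=0\}$. For $w\in Y$,
$$w-Sw=\tfrac12(I-R)(w-z)\in Y.$$
The metric projection of a point of $Y$ onto a nonempty finite intersection of half-spaces with normals in $Y$ also belongs to $Y$. Therefore Algorithm 1.1, started from $u=x_0=x_1=0$, never leaves $Y$. For every choice of its parameters, its iterates satisfy
$$\|x_n-z\|_{\ell^1}\ge\Big|\sum_kz_k\Big|>0\quad\forall n.$$
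The same argument applies to the Mann, Halpern, extragradient, hybrid and shrinking projection methods in $\ell^2$ with starting point and anchor $0$.

Now run Algorithm 3.1, taking as targets the closed $\ell^1$-balls with rational radii and finitely supported rational centers, together with the finite-dimensional coordinate subspaces. By Theorem 3.2, $\|x_n-z\|_{\ell^1}\to0$. If $z$ has finite support, then $x_n$ has exactly the same support for all large $n$.

**Example 4.2.** Let $E=L^p(0,1)$ with $p\ge2$. The $W^{k,\infty}$-norm, extended by $+\infty$, is lower semicontinuous on $E$ by weak* compactness, and $C^k[0,1]$ is separable in this norm. Total variation is convex and lower semicontinuous on $E$.

Theorem 3.2 therefore supplies one choice of targets for which every problem satisfying (C1)–(C3) has all of the following properties.

- The total variation of $x_n$ tends to that of the limit $z$.
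- For every $k\ge0$ such that $z\in C^k[0,1]$, one has $x_n\to z$ in $W^{k,\infty}(0,1)$.
- Let $\psi\in E$ be an obstacle fixed in advance. On every interval with rational endpoints where $z=\psi$ almost everywhere, one has $x_n=\psi$ almost everywhere for all large $n$.

Theorem 3.3 shows which guarantees are possible for three familiar spaces. The unit ball of $H^1(0,1)$ is closed in $E$ by reflexivity. For $C[0,1]$, the set $W$ is the unit ball of $L^\infty(0,1)$. The space $L^\infty(0,1)$ is not separable. None of the three is closed in $E$.

| $X$ | Convergence in $X$ if all solutions lie in $X$ | Convergence in $X$ if some solution lies in $X$ | Convergence in $X$ to $\Pi_\Omega0$ if all solutions lie in $X$ |
|---|---|---|---|
| $H^1(0,1)$ | possible | possible | impossible |
| $C[0,1]$ | possible | impossible | impossible |
| $L^\infty(0,1)$ | impossible | impossible | impossible |

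## 5. Conclusions

Under (C1)–(C3), norm convergence to a common solution can be combined with finite identification of any prescribed countable family of closed convex sets. This yields convergence of convex energies and, when the limit is regular, convergence in stronger norms. For separable $E$, Theorem 3.3 describes exactly the embedded Banach spaces in which deterministic methods can give such guarantees.

The algorithm uses the constants $\theta_n$, retains its cuts and solves its subproblems exactly. We have proved no convergence rate and no bound on the time of identification. Quantitative versions under error bounds, and versions with limited memory, are natural questions for further work.
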